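# Minimum-Degree Network Design under Vertex Failures via Setpair Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex connectivity network design problem, each pair of vertices $s,t$ of an undirected graph asks for $r(s,t)\le k$ internally disjoint paths. We study the version in which the subgraph must also respect a degree bound $b(v)$ at each vertex. The known reduction to element connectivity violates the bounds by a factor of $O(k^3\log n)$, where $n$ is the number of vertices. We remove the dependence on $n$. Our main tool is a sparsity theorem for edge sets that are minimal for many setpair covering conditions at once; the bound does not depend on the number of conditions. It drives a recursive local search, which has two applications. (1) If the setpair relaxation with degree bounds is feasible, then a deterministic polynomial-time algorithm meets all the connectivity requirements with degrees $O(k^{25})\,b(v)$. Thus the minimum-degree problem has a constant-factor approximation for every fixed $k$. (2) If the requirements form an arbitrary explicit list of scenarios, each with at most $k$ failing vertices and edges, then the same holds with degrees $2^{O(k)}b(v)$. These two results do not involve costs. For vertex connectivity with edge costs, a randomized algorithm attains degrees $k^{O(1)}b(v)$ together with the known cost guarantee of $O(k^3\log n)$.

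*Mathematics Subject Classification (2020):* 68W25, 90C35; 05C40, 90C27

## 1. Introduction

A survivable network has to keep certain pairs of vertices connected when some of its parts fail, and it usually has to do so without attaching too many edges to any one vertex. We are given an undirected simple graph $G=(V,E)$ on $n$ vertices, a requirement $r(s,t)\le k$ for each pair of vertices, and a positive integer $b(v)$ for each vertex. We look for a subgraph that has $r(s,t)$ internally disjoint paths between each pair $s,t$, and has degree at most $b(v)$ at each vertex $v$. The Hamiltonian path problem is a special case, so we allow the degree bounds to be exceeded by some factor. The question of this paper is whether that factor can be independent of the size of the network.

For edge connectivity the answer is yes. Fürer and Raghavachari [16] find Steiner trees whose maximum degree is within one of optimal. Lau, Naor, Salavatipour and Singh [19] extend Jain's iterative rounding method [18] to get constant factors, in both cost and degree, for arbitrary edge connectivity requirements.

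Vertex failures are modeled by the *setpair formulation* of Frank and Jordán [14]. Cheriyan, Vempala and Vetta [8] and Fleischer, Jain and Williamson [13] showed that iterative rounding of the setpair relaxation gives a 2-approximation for *element connectivity*, where the terminals never fail. Fukunaga, Nutov and Ravi [15] studied that problem with degree bounds, and Ene and Vakilian [11] obtained constant factors for it. These two papers also give guarantees independent of $n$ for special vertex connectivity requirements, such as rooted requirements and $k$-connected spanning subgraphs of large graphs. An earlier local search algorithm for $k$-connected spanning subgraphs, due to Feder, Motwani and Zhu [12], loses a factor of $O(k\log n)$ in the degree.

With general requirements, a terminal of one pair may fail for another pair, and the uncrossing behind iterative rounding breaks down. Chuzhoy and Khanna [9] get around this by taking the union of solutions to $O(k^3\log n)$ random instances of element connectivity. Together with [11], this gives a factor of $O(k^3\log n)$ in both cost and degree. As far as we know, this is the best previous bound on the degree violation, even without costs. Some dependence on $k$ is needed: for unrestricted $k$, the violation cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms [19].

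We give a deterministic polynomial-time algorithm whose degree violation is $O(k^{25})$, provided that the linear programming relaxation is feasible (Theorem 5.1). The algorithm is combinatorial, and the relaxation is used only in its analysis. We have not tried to optimize the exponent. The algorithm can also be run on the output of the Chuzhoy–Khanna reduction. This keeps the cost guarantee of $O(k^3\log n)$ and lowers the degree violation to $k^{O(1)}$ (Corollary 5.2). We do not obtain a cost guarantee independent of $n$.

The method extends to requirements that have no uncrossing property at all. A *scenario* names two vertices and a set of at most $k$ vertices and edges, and asks that the two vertices stay connected when that set fails. For an arbitrary explicit list of scenarios with a feasible relaxation, we get degree violation $2^{O(k)}$ (Theorem 6.1). This covers bulk-robust network design [1] with bounded failure sets, and flexible network design (see [6]) with fixed parameters.

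Let us outline the method. To lower the degrees on a set $Z$ of vertices, we replace most of the edges at $Z$ by detours. A detour may be very long and may pass through many vertices that are already full. We relieve those vertices recursively, in the manner of Haxell's alternating trees [17]. We recurse only when the blocking set is much larger than $Z$, as in Annamalai's polynomial-time version of her argument [2]. When few blocking vertices are left, we abandon the blocked edges and restore a few old ones.

For this last step, every level of the recursion must keep its own fallback solution valid. There are logarithmically many levels, so reserving capacity for each of them separately would bring back the factor $\log n$. Theorem 3.1 avoids this. It bounds the number of edges at $Z$ that are needed by *all* the fallback solutions together, and the bound does not depend on how many there are.

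Section 2 sets up the formulation. Section 3 proves the sparsity theorem, and Section 4 describes the local search. Sections 5 and 6 give the two applications.

## 2. The Setpair Formulation with Scenarios and Degree Bounds

### 2.1. Setpairs

A *setpair* $W=(W_t,W_h)$ in a graph consists of two disjoint vertex sets, its *tail* and its *head*. The remaining vertices form its *boundary* $\Gamma(W)$. An edge *covers* $W$ if it joins the tail to the head, and $\delta(W)$ is the set of such edges. We say that $W$ *separates* two vertices if one is in the tail and the other is in the head. We write
$$\overline W=(W_h,W_t),\qquad U\wedge W=(U_t\cap W_t,\;U_h\cup W_h),\qquad U\vee W=(U_t\cup W_t,\;U_h\cap W_h).$$
An edge that covers $U\wedge W$ or $U\vee W$ also covers $U$ or $W$. The boundaries of $U\wedge W$ and $U\vee W$ lie in $\Gamma(U)\cup\Gamma(W)$, and
$$|\Gamma(U\wedge W)|+|\Gamma(U\vee W)|=|\Gamma(U)|+|\Gamma(W)|. \tag{1}$$

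For a vertex or vertex set $Z$, let $\delta(Z)$ be the set of edges with exactly one end in $Z$. For a vector $y$ and a set $S$, let $y(S)=\sum_{i\in S}y_i$.

### 2.2. Scenarios and the Relaxation

A *scenario* is a triple $(X,s,t)$, where $X\subseteq V\cup E$ and $s,t$ are distinct vertices outside $X$. A subgraph *survives* the scenario if it has an $s$–$t$ path that avoids $X$. By Menger's theorem, the requirements $r$ are equivalent to the set of all scenarios $(X,s,t)$ with $|X|<r(s,t)$.

For a set of scenarios we use the following relaxation.

$$\text{(LP)}\qquad\begin{array}{ll} x(\delta(W)\setminus X)\ge 1 & \text{for each scenario }(X,s,t)\text{ and each }W\text{ that separates }s,t\text{ and has }\Gamma(W)=X\cap V,\\[2pt] x(\delta(v))\le b(v) & \text{for each }v\in V,\\[2pt] x_e\ge 0&\text{for each }e\in E.\end{array}$$

For vertex connectivity, the covering constraints of (LP) follow from the usual setpair constraints $x(\delta(W))\ge r(s,t)-|\Gamma(W)|$ and $x_e\le 1$. So our guarantees also hold relative to the usual relaxation.

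Truncating $x$ at 1 preserves feasibility. We may therefore assume that $b(v)\le n$ for all $v$, so that $b(V)\le n^2$.

### 2.3. Augmentation Instances

Let $G^*$ be obtained by subdividing every edge of $G$ once. We call the original vertices *hubs* and the new vertices *midpoints*. Every edge of $G^*$ has exactly one hub. The failure of an edge of $G$ becomes the failure of its midpoint, so in $G^*$ every failure set consists of vertices.

Given a subgraph of $G^*$, keep those edges of $G$ that have both halves in it. The resulting subgraph of $G$ survives the same scenarios, and no hub has a larger degree.

An *augmentation instance of order $\ell$* consists of a partition of the edges of $G^*$ into *free edges* $E_0$ and *links* $L$, together with a set of scenarios that have $|X|\le\ell$. A setpair $W$ of $G^*$ is *deficient* if no free edge covers it and, for some scenario $(X,s,t)$, it separates $s,t$ and has $\Gamma(W)=X$. A set $H$ of links is *feasible* if it covers every deficient setpair. Equivalently, $E_0\cup H$ survives every scenario.

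The instance is *fractionally feasible* if some $x:L\to\mathbb R_+$ has $x(\delta(W))\ge1$ for every deficient $W$ and $x(L\cap\delta(v))\le b(v)$ for every hub $v$. This holds whenever (LP) is feasible for the scenarios of the instance. Indeed, give both halves of each edge $e$ the value $x_e$. If an edge of $G$ outside $X$ has its ends on opposite sides of a deficient $W$, then one of its halves covers $W$, and that half is a link.

The instance is *tight* if, for every scenario $(X,s,t)$, we have $|X|=\ell$ and the free edges contain $\ell$ internally disjoint $s$–$t$ paths. We use the parameters
$$q=\ell+2,\qquad \theta=\begin{cases}15q&\text{for tight instances,}\\ q\,4^{q}&\text{otherwise,}\end{cases}\qquad \rho=72\,q^5\theta .$$
Thus $\rho=O(q^6)$ for tight instances, and $\rho=2^{O(q)}$ in general.

## 3. Bounding a Minimal Solution via Witness Setpairs

Fix an augmentation instance of order $\ell$. This section proves the following theorem. Note that the bound does not involve $|\mathcal T|$.

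**Theorem 3.1.** *Let $K,F,\Sigma$ be sets of links, let $\mathcal T$ be a non-empty family of subsets of $\Sigma$, let $Z$ be a set of hubs with $F\subseteq\delta(Z)$, and let $y:L\to\mathbb R_+$. Suppose that:*

*(i) $K\cup F\cup T$ is feasible for every $T\in\mathcal T$, and $F$ is inclusion-minimal with this property;*

*(ii) $y(\delta(W))\ge1$ for every deficient setpair $W$ that is not covered by $K\cup\Sigma$.*

*Then $|F|\le\rho\,\bigl(|Z|+|\Sigma|+y(L)\bigr)$.*

Let $J\supseteq E_0$ be a set of edges of $G^*$, viewed as a spanning subgraph. A *witness* for a link $e\in J$ is a deficient setpair $W^e$ such that $e$ is the only edge of $J$ that covers it. When a witness has been chosen, we use the following notation.

- The link is $e=z_eu_e$, where $z_e$ is the hub. Reversing $W^e$ if necessary, we take $z_e$ to be in the head and $u_e$ to be in the tail.
- The scenario of $W^e$ is $(X_e,s_e,t_e)$, with $s_e$ in the tail.
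- $C_e$ is the vertex set of the component containing $u_e$ in the subgraph of $J$ induced by the tail.

The link $e$ is the only edge of $J$ from $C_e$ to a vertex outside $C_e\cup X_e$.

We first show that the sets $C_e$ have bounded overlap when the hubs $z_e$ lie in all the heads. For tight instances we use a setpair version of the three-way submodular inequality for cuts (see, e.g., [4]).

**Lemma 3.2.** *Let $U,U',U''$ be setpairs with boundaries of size $\ell$. Suppose that each of*
$$U\wedge\overline{U'}\wedge\overline{U''},\qquad \overline U\wedge U'\wedge\overline{U''},\qquad \overline U\wedge\overline{U'}\wedge U''$$
*has a boundary of size at least $\ell$. Then $\Gamma(U\wedge U'\wedge U'')=\Gamma(U)\cap\Gamma(U')\cap\Gamma(U'')$.*

**Proof.** Let $S=\Gamma(U)\cap\Gamma(U')\cap\Gamma(U'')$. Consider the boundaries of the three displayed setpairs and of $U\wedge U'\wedge U''$. A vertex that lies in exactly $0$, $1$, $2$ or $3$ of $\Gamma(U),\Gamma(U'),\Gamma(U'')$ lies in exactly $0$, $1$, $2$ or $4$ of these four boundaries, respectively. So the four sizes add up to $3\ell+|S|$. Hence $\Gamma(U\wedge U'\wedge U'')$, which contains $S$, has size at most $|S|$. ∎

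**Lemma 3.3.** *Let $D$ be a set of links of $J$ with witnesses. Suppose that for all $e,g\in D$ we have $z_e\in W^g_h$ and $s_e,t_e\notin X_g$. If some vertex $w$ lies in $C_e$ for all $e\in D$, then $|D|\le\theta$.*

**Proof.** We use two observations.

(a) If $e\ne g$, then $u_e\notin W^g_t$, since otherwise $e$ would cover $W^g$.

(b) No edge of $J$ inside $C_e$ covers any $W^g$ with $g\in D$. Such an edge would be $g$, and $z_g\notin C_e$.

*General instances.* We use the theorem on important separators [20, 7]; see [10, Chapter 8]. For non-adjacent vertices $a,a'$ of a graph, there is a family of at most $4^p$ vertex sets, each of size at most $p$ and each separating $a$ from $a'$, with the following property. For every such separator $S$ of size at most $p$, the family has a member $S'$ such that the component of $a$ after deleting $S'$ contains the component of $a$ after deleting $S$.

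Delete the links $D$ from $J$. Add a vertex $a$ adjacent to $w$, and a vertex $a'$ adjacent to all the $u_e$. By (a), the set $X_e\cup\{u_e\}$ separates $a$ from $a'$. The set $C_e$ is still connected, so $u_e$ has a neighbor in the resulting component of $a$. Since $u_e$ is also adjacent to $a'$, it belongs to the corresponding member of the family for $p=\ell+1$. The vertices $u_e$ are distinct by (a). Hence $|D|\le(\ell+1)4^{\ell+1}$.

*Tight instances.* Assume that $|D|\ge2$. Call the pairs $\{s_e,t_e\}$, $e\in D$, *special*. Consider any setpair built from the witnesses by $\wedge$, $\vee$ and reversal. No free edge covers it, and its boundary contains no vertex of a special pair. By tightness, if it separates a special pair, then its boundary has size at least $\ell$.

For $e\in D$, follow a path from $u_e$ to $w$ inside $C_e$. Let $v_e$ be the first vertex on it that is outside the head of some other witness, say $W^{\pi(e)}$. By (a) and (b), $v_e$ is in the tail of no witness other than $W^e$. So $v_e\in X_{\pi(e)}$, and the vertices $v_e$ are distinct.

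The graph on $D$ with edges $\{e,\pi(e)\}$ is 3-colorable, since none of its subgraphs has more edges than vertices. Let $I$ be a largest color class. Then $|I|\ge|D|/3$ and $\pi(I)\subseteq D\setminus I$. It suffices to show that $|I|\le5\ell$.

Start with the collection of setpairs $W^g$, $g\in D\setminus I$. As long as there are two members $U,U'$ such that each of $U\wedge U'$ and $U\vee U'$ separates a special pair, replace them by $U\vee U'$. By (1), the new member has a boundary of size exactly $\ell$. At the end, each member $U$ is the join of its own group of witnesses, has $|\Gamma(U)|=\ell$, and separates a special pair. Name that pair $s_U\in U_t$, $t_U\in U_h$.

Let $U,U'$ be two final members. If $s_U\in U'_t$ or $s_{U'}\in U_t$, then $U\wedge U'$ separates a special pair. If $t_U\in U'_h$ or $t_{U'}\in U_h$, then $U\vee U'$ does. These cannot both happen, so the pair $U,U'$ has one of two types:

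- type I: $s_U\in U'_h$ and $s_{U'}\in U_h$;
- type II: $t_U\in U'_t$ and $t_{U'}\in U_t$.

Each $v_e$ with $e\in I$ lies in the boundary of some final member and in the tail of none. Choose a minimal set of final members whose boundaries contain all these vertices. Each chosen member then has a *private* boundary vertex, which lies in the heads of all the other chosen members. Suppose that $|I|>5\ell$. Then at least six members are chosen. By Ramsey's theorem, three of them, $U,U',U''$, pairwise have the same type.

(Type I) The three setpairs displayed in Lemma 3.2 separate special pairs, so the lemma applies. Let $W^g$ be a witness in the group of $U$. Then $C_g\subseteq U_t$, so $C_g$ misses the boundary of $U\wedge U'\wedge U''$. The tail of that setpair contains $w$. By (b), it contains all of $C_g$. In particular $u_g\in U'_t$, which contradicts (a).

(Type II) Lemma 3.2 applies to $\overline U,\overline{U'},\overline{U''}$. The private vertex of $U$ lies in the boundary of $\overline U\wedge\overline{U'}\wedge\overline{U''}$ but not in $\Gamma(U')$. This contradicts the lemma.

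Hence $|D|\le15\ell$. ∎

The next lemma turns this local bound into a global one. It uses random sampling of vertices, as in [9] and [5]. Each link has only one witness, so no union bound is needed.

**Lemma 3.4.** *Let $F$ be a set of links of $J$ with witnesses. Let $M$ be a vertex set that contains $z_e$ and meets $C_e$ for every $e\in F$. Then $|F|\le18\,q^5\theta\,|M|$.*

**Proof.** Put each vertex in a set $R$ independently with probability $1/q$. Let $F_1$ consist of the links $e\in F$ with $s_e,t_e,z_e\in R$ and $X_e\cap R=\emptyset$. Since $(1-1/q)^\ell\ge1/3$, the expected size of $F_1$ is at least $|F|/(3q^3)$. We show that, for every $R$,
$$|F_1|\le3q^2\theta\,\bigl(|M|+q\,|R\cap M|\bigr). \tag{2}$$
The right side has expectation $6q^2\theta|M|$, so this proves the lemma.

For $e,g\in F_1$, the hub $z_e$ is not in $X_g$. Call two of these hubs *equivalent* if no witness $W^g$ with $g\in F_1$ separates them. There are at most $|R\cap M|$ equivalence classes. By repeatedly choosing a witness that refines the current partition, we get a set $F_2\subseteq F_1$ with $|F_2|\le|R\cap M|$ whose witnesses separate every two inequivalent hubs. Let
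$$M'=M\cup\bigcup_{g\in F_2}\bigl(X_g\cup\{u_g\}\bigr),$$
so that $|M'|\le|M|+q|R\cap M|$.

For $e\in F_1$, let $P_e$ be a path of $J$ that starts at $z_e$, uses the link $e$, and continues inside $C_e$ until it first reaches $M'$ again, at a vertex $m_e$. Possibly $m_e=u_e$. We claim that each vertex $w$ is an inner vertex of at most $\theta$ of these paths.

Suppose that $w$ is an inner vertex of $P_e$ and $P_{e'}$. Then there is a walk from $z_e$ through $w$ to $z_{e'}$ whose inner vertices avoid $M'$. For $g\in F_2$, this walk avoids $X_g$. It also avoids the link $g$, because both ends of $g$ are in $M'$. So $z_e$ and $z_{e'}$ are equivalent, and in particular $z_e\in W^{e'}_h$. Thus Lemma 3.3 applies to the links whose paths have $w$ as an inner vertex, and the claim follows.

Form a multigraph on $M'$ with an edge $z_em_e$ for each $e\in F_1$. Fix $e$, and consider the edges $z_{e'}m_{e'}$ with one end in $C_e$ and the other outside $C_e\cup X_e$. One of them is $z_em_e$. For any other, the path $P_{e'}$ meets $X_e$ or uses $e$, and so it has an inner vertex in $X_e\cup\{u_e\}$. Hence there are at most $1+(\ell+1)\theta\le q\theta$ such edges.

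Now choose $R'\subseteq M'$ by taking each vertex independently with probability $1/q$. Keep the edge $z_em_e$ if both its ends are in $R'$ and $X_e\cap R'=\emptyset$. This happens with probability at least $1/(3q^2)$. In the multigraph of kept edges on $R'$, every edge lies in a cut of size at most $q\theta$. Deleting such a cut preserves this property and increases the number of components. So at most $q\theta|R'|$ edges are kept. Taking expectations gives $|F_1|/(3q^2)\le\theta|M'|$, which implies (2). ∎

**Proof of Theorem 3.1.** Let $J=E_0\cup K\cup F$, and let $e\in F$. By minimality, there are $T\in\mathcal T$ and a deficient setpair $W^e$ that is covered by $e$ but not by $K\cup(F-e)\cup T$. Thus $W^e$ is a witness for $e$ in $J$, and $e\notin K$.

Define $\mu(v)=1$ if $v$ is an end of a link in $\Sigma$, and $\mu(v)=\min\{1,\,y(L\cap\delta(v))\}$ otherwise. The total weight is at most $2|\Sigma|+2y(L)$. We claim that $\mu(C_e)\ge1$ for every $e\in F$.

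This is clear if $C_e$ contains an end of a link in $\Sigma$, so suppose that it does not. The graph $J\cup T$ has a path from $s_e$ to $t_e$ that avoids $X_e$. This path can leave the tail of $W^e$ only along $e$, so it contains a path from $s_e$ to $u_e$ inside the tail. No link of $T$ has an end in $C_e$, and therefore $s_e\in C_e$. Hence the setpair with tail $C_e$ and boundary $X_e$ is deficient. It is not covered by $K\cup\Sigma$, so (ii) gives $\mu(C_e)\ge1$.

Put each vertex $v$ in a set $M_0$ independently with probability $\mu(v)$. Each $C_e$ meets $M_0$ with probability at least $1/2$. Apply Lemma 3.4, with $M=Z\cup M_0$, to the links for which this happens. Taking expectations,
$$|F|/2\le18q^5\theta\,\bigl(|Z|+2|\Sigma|+2y(L)\bigr).$$
The theorem follows. ∎

## 4. A Local Search Algorithm for Augmentation Instances

Suppose that the scenarios of an instance are partitioned into polynomially many groups, which we call *demands*. We call the instance *tractable* if two tasks can be done in polynomial time for each demand. The first is to test whether a given link set is feasible for that demand. The second is to find a link set of maximum degree at most $q$ that is feasible for it.

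**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, given a tractable and fractionally feasible augmentation instance, finds a feasible link set with degree at most $2^{18}\rho^4\,b(v)$ at every hub $v$.*

Fix a fractional solution $x$, for use in the analysis only. Set
$$\Delta=2^{17}\rho^4,\qquad \sigma=\frac{\Delta}{16\rho},\qquad \gamma=96\rho^2,\qquad \lambda=96\rho .$$
A link set is *admissible* if it has degree at most $2\Delta b(v)$ at every hub $v$. A hub $v$ is *saturated* in a link set if its degree there is at least $\Delta b(v)$.

A *task* is a tuple $(H,Z,Q,\Sigma,\mathcal T)$ with the following properties.

- (T1) $Z\subseteq Q$ are non-empty sets of hubs, and $b(Q)\le2b(Z)$.
- (T2) $H$ is an admissible link set with no link at $Q\setminus Z$.
- (T3) $\Sigma$ is a link set with $|\Sigma|\le\sigma b(Z)$, and $\mathcal T$ is a non-empty family of subsets of $\Sigma$.
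- (T4) $H\cup T$ is feasible for every $T\in\mathcal T$.

A *solution* of the task is an admissible link set $H'$ such that $H'\cup T$ is feasible for every $T\in\mathcal T$, and
$$H'\cap\delta(Q)\subseteq H,\qquad |H'\cap\delta(Z)|\le\tfrac12\Delta\, b(Z).$$

Here $Z$ is the set to be relieved, and $Q$ is the set at which no link may be added. The family $\mathcal T$ records the alternatives that higher levels of the recursion need to keep.

For a given task, write $F=H\cap\delta(Z)$ and $K=H\setminus F$. Then $K$ has no link at $Q$, and
$$|\Sigma\cup F|\le(\sigma+2\Delta)\,b(Z)\le3\Delta\, b(Z). \tag{3}$$

The first step is to find detours of small degree that make most of $F$ unnecessary. At this point we ignore whether there is room for them.

**Lemma 4.2.** *Given a task, we can find a set $F'\subseteq F$ and a link set $A$, in time polynomial in the input size and $|\mathcal T|$, such that:*

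*(i) $|F'|\le\frac14\Delta b(Z)$;*

*(ii) $A$ has no link at $Q$, and has degree at most $\gamma b(v)$ at every hub $v$;*

*(iii) $K\cup A\cup F'\cup T$ is feasible for every $T\in\mathcal T$.*

**Proof.** We maintain sets $F'$ and $A$ that satisfy (ii) and (iii). We also maintain a set $\mathcal P\subseteq F'\times\mathcal T$ such that
$$K\cup A\cup(F'-e)\cup T\ \text{ is feasible for every }(e,T)\in\mathcal P. \tag{4}$$
Initially $F'=F$, and $A$ and $\mathcal P$ are empty. While (i) fails, we perform the following three steps.

*Step 1.* Delete links from $A$ until it is minimal subject to (iii) and (4). Let $B$ be the set of hubs $v$ with degree at least $\frac12\gamma b(v)$ in $A$.

Apply Theorem 3.1 to the minimal set $A\cap\delta(B)$. The fixed links are $K\cup(A\setminus\delta(B))$. The family consists of the sets $F'\cup T$ and $(F'-e)\cup T$ that occur in (iii) and (4), regarded as subsets of $\Sigma\cup F$. We may take $y=0$, because $K\cup\Sigma\cup F$ is feasible. By (3),
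$$48\rho^2\,b(B)\le|A\cap\delta(B)|\le\rho\,\bigl(b(B)+3\Delta b(Z)\bigr).$$
Hence $b(B)\le\Delta b(Z)/(8\rho)$.

*Step 2.* Let $N$ be the set of all links with no end in $Q\cup B$. Find a link $e\in F'$ such that $K\cup A\cup N\cup(F'-e)\cup T$ is feasible for every $T\in\mathcal T$.

Suppose that there is no such link. Then Theorem 3.1 applies to $F'$, with fixed links $K\cup A\cup N$ and with $y$ equal to $x$ on the links at $Q\cup B$ and zero elsewhere. It gives
$$|F'|\le\rho\,\bigl(|Z|+|\Sigma|+b(Q)+b(B)\bigr)\le\Bigl(3\rho+\frac{\Delta}{16}+\frac{\Delta}{8}\Bigr)b(Z)\le\frac{\Delta}{4}\,b(Z).$$
This contradicts the assumption that (i) fails.

*Step 3.* If $(e,T)\in\mathcal P$ for every $T\in\mathcal T$, then delete $e$ from $F'$ and reset $\mathcal P$ to be empty. By (4), this preserves (iii).

Otherwise choose $T$ with $(e,T)\notin\mathcal P$. Take a minimal set $N'\subseteq N$ such that $K\cup A\cup N'\cup(F'-e)\cup T$ is feasible. Add $N'$ to $A$, and add $(e,T)$ to $\mathcal P$.

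To check (ii), fix a hub $v$. Apply Theorem 3.1 to $N'\cap\delta(v)$, with all the other links of this feasible set fixed and with an empty set in the role of $\Sigma$. By (iii), we may take $y$ to be the incidence vector of $\{e\}$. So $N'$ has degree at most $2\rho\le\gamma/2$ at $v$. Since $N'$ has no link at $Q\cup B$, property (ii) is preserved.

Each iteration shrinks $F'$ or enlarges $\mathcal P$. So there are at most $|F|(|F||\mathcal T|+1)$ iterations, and each uses polynomially many feasibility tests. ∎

We now describe the recursive procedure.

**Procedure** Relieve$(H,Z,Q,\Sigma,\mathcal T)$

1. Let $F=H\cap\delta(Z)$ and $K=H\setminus F$. Compute $F'$ and $A$ by Lemma 4.2.
2. Move from $A$ to $K$, all at once, the links whose hub is not saturated in $K$. Let $Y$ be the set of hubs of the links that remain in $A$.
3. If $b(Y)>\lambda b(Z)$, then let
$$\mathcal T'=\{T\cup F:\ T\in\mathcal T\}\ \cup\ \{T\cup F'\cup A:\ T\in\mathcal T\},$$
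replace $K$ by Relieve$(K,\,Y,\,Q\cup Y,\,\Sigma\cup F\cup A,\,\mathcal T')$, and go back to line 2.
4. Otherwise take a minimal $F''\subseteq F$ such that $K\cup F'\cup F''\cup T$ is feasible for every $T\in\mathcal T$. Return $K\cup F'\cup F''$.

**Lemma 4.3.** *Given a task, Relieve returns a solution. If $|\mathcal T|=1$, then it runs in polynomial time.*

**Proof.** We use downward induction on $b(Z)$. The loop in lines 2–3 maintains two invariants.

- $K$ is admissible and has no link at $Q$.
- For every $T\in\mathcal T$, both $K\cup F\cup T$ and $K\cup A\cup F'\cup T$ are feasible.

They hold after line 1. Line 2 preserves them, since an unsaturated hub $v$ gains at most $\gamma b(v)\le\Delta b(v)$ links.

We check that the arguments of the recursive call form a task. The sets $Y$ and $Q$ are disjoint, and $b(Q)\le2b(Z)\le b(Y)$, so (T1) holds. Properties (T2) and (T4) are the invariants. For (T3), we use (3):
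$$|\Sigma\cup F\cup A|\le3\Delta b(Z)+\gamma b(Y)\le\Bigl(\frac{\Delta}{32\rho}+96\rho^2\Bigr)b(Y)\le\sigma b(Y).$$

By induction, the call returns a solution, and so the invariants still hold. The new set $K$ has at most $\frac12\Delta b(Y)$ links at $Y$. Hence the hubs of $Y$ that are still saturated have total $b$-value at most $\frac12b(Y)$. The next execution of line 2 leaves only those hubs in $Y$. Thus $b(Y)$ at least halves in each pass, and the loop ends.

In line 4, the set $F''$ exists because each $K\cup F\cup T$ is feasible. Also, $A$ covers every deficient setpair that $K\cup F'\cup\Sigma$ does not cover, and $|A|\le\gamma b(Y)\le\gamma\lambda b(Z)$. Apply Theorem 3.1 to $F''$, with fixed links $K\cup F'$ and with $y$ equal to the incidence vector of $A$. This gives
$$|F''|\le\rho\,(1+\sigma+\gamma\lambda)\,b(Z)=\Bigl(\rho+\frac{\Delta}{16}+9216\rho^4\Bigr)b(Z)\le\frac{\Delta}{4}\,b(Z).$$
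The returned set has only the links $F'\cup F''\subseteq H$ at $Q$, and there are at most $\frac12\Delta b(Z)$ of them. At every other hub it agrees with $K$. So it is a solution.

For the running time, define the *rank* of a call to be $\lfloor\log_2b(Z)\rfloor$. Ranks lie in $\{0,\dots,h\}$, where $h=\lfloor\log_2b(V)\rfloor$. The children of a call have larger rank than the call itself. They also have distinct ranks, because $b(Y)$ halves from one child to the next. So a call is determined by the set of ranks on its path from the root, and there are at most $2^{h+1}\le2n^2$ calls. The family $\mathcal T$ at most doubles from parent to child, so it never has more than $2^h\le n^2$ members. ∎

**Proof of Theorem 4.1.** We add the demands one at a time. Restricting an instance to some of its demands preserves tightness and fractional feasibility, so the results above apply to each restricted instance with the same $\rho$.

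Let $H$ be admissible and feasible for the earlier demands; initially $H=\emptyset$. Find a set $A$ of maximum degree at most $q\le\gamma$ that is feasible for the next demand. Then $H\cup A$ is feasible for all the demands so far, and this is the instance in which we now work.

Move from $A$ to $H$ the links whose hub is not saturated in $H$, and let $Y$ be the set of hubs of the remaining links. If $Y$ is non-empty, then $|A|\le\gamma b(Y)\le\sigma b(Y)$, so $(H,Y,Y,A,\{A\})$ is a task. Replace $H$ by its solution, and repeat.

Throughout, $H$ is admissible and $H\cup A$ is feasible. As in Lemma 4.3, $b(Y)$ at least halves in each pass. After $O(\log n)$ passes $A$ is empty, and we turn to the next demand. ∎

## 5. An Approximation Algorithm for Vertex Connectivity Requirements

**Theorem 5.1.** *Let $G$ be an undirected graph with requirements $r(s,t)\le k$ and positive integer degree bounds $b(v)$, and suppose that (LP) is feasible. There is a deterministic algorithm, running in time polynomial in $n$, that finds a subgraph with $r(s,t)$ internally disjoint paths between every pair $s,t$ and with degree $O(k^{25})\,b(v)$ at every vertex $v$.*

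**Proof.** We work in $G^*$, in stages $\ell=0,1,\dots,k-1$. At the start of stage $\ell$, the edges chosen so far contain $\min\{\ell,r(s,t)\}$ internally disjoint paths between each pair. Declare these edges free, and let all other edges be links. Each pair with $r(s,t)>\ell$ forms one demand, consisting of all scenarios $(X,s,t)$ with $|X|=\ell$.

This instance is tight, and it is fractionally feasible by Section 2.3. Hubs are non-adjacent in $G^*$. So by Menger's theorem, a link set $H$ is feasible for a demand exactly when $E_0\cup H$ has $\ell+1$ internally disjoint $s$–$t$ paths. This can be tested by a maximum flow computation. Since (LP) is feasible, $G^*$ contains such paths, and the links on them have maximum degree at most $q$. Thus the instance is tractable.

Theorem 4.1, with $\rho=O(k^6)$, completes the stage by adding links of degree $O(k^{24})\,b(v)$. There are $k$ stages, and we may assume that $k<n$. At the end we return to $G$ as in Section 2.3. ∎

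To minimize the maximum degree, run the algorithm with each of the uniform bounds $b=1,\dots,n$. Stop a run if a step fails or if it exceeds the time bound, and return the best feasible output. This is an $O(k^{25})$-approximation algorithm.

Next we add costs. We use the following result of Ene and Vakilian [11]. Suppose that an instance of element connectivity has a solution of cost $c^*$ that respects degree bounds $b$. Then a solution of cost $O(c^*)$ with degrees $O(b(v))$ can be found in polynomial time.

**Corollary 5.2.** *Suppose that the edges of $G$ have non-negative costs, and that some subgraph of cost $c^*$ meets the requirements $r(s,t)\le k$ and the degree bounds $b$. A randomized polynomial-time algorithm finds, with high probability, a subgraph that meets the requirements, has cost $O(k^3\log n)\,c^*$, and has degree $O(k^{27})\,b(v)$ at every vertex $v$.*

**Proof.** Following [9], choose independent random sets $R_1,\dots,R_m\subseteq V$. Each vertex is placed in each set with probability $1/(k+1)$. Consider the element connectivity instance with terminal set $R_i$ and with the requirements $r$ restricted to $R_i$. The given subgraph is feasible for it. So by [11] we can find a solution $H_i$ of cost $O(c^*)$ with degrees $O(b(v))$.

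Take a scenario $(X,s,t)$ with $|X|<r(s,t)$. If $s,t\in R_i$ and $X\cap R_i=\emptyset$, then $X$ consists of edges and non-terminals, so $H_i$ survives the scenario. This happens with probability at least $p=1/(3(k+1)^2)$. There are $n^{O(k)}$ scenarios. By the Chernoff bound, for a suitable $m=O(k^3\log n)$, with high probability every scenario is survived by at least $pm/2$ of the graphs $H_i$.

Let $G'=\bigcup_iH_i$, which has cost $O(k^3\log n)\,c^*$. Add up the incidence vectors of the $H_i$ and multiply by $2/(pm)$. The result is a solution of (LP) in $G'$ with degree bounds $O(k^2)\,b(v)$. Now apply Theorem 5.1 to $G'$. ∎

Theorem 5.1 also has a purely graph-theoretic consequence.

**Corollary 5.3.** *Let $\kappa\ge2k$. Every undirected graph $G$ has a spanning subgraph $H$ with $\deg_H(v)=O(k^{25})\lceil\deg_G(v)/\kappa\rceil$ for all $v$, such that any two vertices joined by $\kappa$ internally disjoint paths in $G$ are joined by $k$ such paths in $H$.*

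**Proof.** Discard isolated vertices. Give these pairs requirement $k$, and set $x_e=2/\kappa$ for every edge. A scenario destroys fewer than $k$ of the $\kappa$ paths. So $x$ satisfies (LP) with $b(v)=\lceil2\deg_G(v)/\kappa\rceil$. ∎

**Remarks.** A guarantee relative to (LP) must lose a factor of $\Omega(k)$. In the complete bipartite graph $K_{2,2k}$, give requirement $k$ to the two vertices of the small side. Then $x_e=1/k$ is feasible with $b=2$, while every integral solution has a vertex of degree at least $k$. So the worst ratio between the integral and fractional degrees for (LP) is $k^{\Theta(1)}$.

## 6. An Approximation Algorithm for Arbitrary Failure Scenarios

**Theorem 6.1.** *Let $G$ be an undirected graph with positive integer degree bounds $b(v)$. Suppose that we are given an explicit list of scenarios $(X,s,t)$, each with $|X|\le k$, where $k\ge 1$, and that (LP) is feasible. There is a deterministic algorithm, running in time polynomial in $n$ and the length of the list, that finds a subgraph that survives every scenario and has degree $2^{O(k)}\,b(v)$ at every vertex $v$.*

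**Proof.** Take the augmentation instance of order $k$ on $G^*$ with no free edges, and let each scenario be a demand by itself. The instance is fractionally feasible by Section 2.3. A demand is tested by a connectivity computation and is met by a single path, so the instance is tractable. Apply Theorem 4.1 with $\rho=2^{O(k)}$. ∎

For example, in flexible network design some edges are marked unsafe. Specified pairs must remain $p$-edge-connected after the failure of any $p'$ unsafe edges. For fixed $p$ and $p'$ this is a polynomial list of scenarios, each with at most $p+p'-1$ edges. Theorem 6.1 therefore approximates the minimum possible maximum degree within a constant factor.

Two questions remain. We do not know whether the factor in Theorem 6.1 can be made polynomial in $k$; the exponential loss occurs only in Lemma 3.3. We also do not know whether guarantees independent of $n$ can be achieved for cost and degree simultaneously.

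## References

[1] D. Adjiashvili, S. Stiller and R. Zenklusen: Bulk-robust combinatorial optimization, *Mathematical Programming* **149** (2015), 361–390.

[2] C. Annamalai: Finding perfect matchings in bipartite hypergraphs, *Combinatorica* **38** (2018), 1285–1307.

[4] A. A. Benczúr: A representation of cuts within 6/5 times the edge connectivity with applications, *Proc. 36th IEEE FOCS*, 1995.

[5] G. Bodwin and S. Patel: A trivial yet optimal solution to vertex fault tolerant spanners, *Proc. ACM PODC*, 2019.

[6] C. Chekuri and R. Jain: Approximation algorithms for network design in non-uniform fault models, arXiv:2403.15547, 2024.

[7] J. Chen, Y. Liu and S. Lu: An improved parameterized algorithm for the minimum node multiway cut problem, *Algorithmica* **55** (2009), 1–13.

[8] J. Cheriyan, S. Vempala and A. Vetta: Network design via iterative rounding of setpair relaxations, *Combinatorica* **26** (2006), 255–275.

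[9] J. Chuzhoy and S. Khanna: An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design, *Theory of Computing* **8** (2012), 401–413.

[10] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh: *Parameterized Algorithms*, Springer, 2015.

[11] A. Ene and A. Vakilian: Improved approximation algorithms for degree-bounded network design problems with node connectivity requirements, *Proc. 46th ACM STOC*, pp. 754–763, 2014.

[12] T. Feder, R. Motwani and A. Zhu: $k$-connected spanning subgraphs of low degree, *Electronic Colloquium on Computational Complexity*, 2006.

[13] L. Fleischer, K. Jain and D. P. Williamson: Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems, *Journal of Computer and System Sciences* **72** (2006), 838–867.

[14] A. Frank and T. Jordán: Minimal edge-coverings of pairs of sets, *Journal of Combinatorial Theory, Series B* **65** (1995), 73–110.

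[15] T. Fukunaga, Z. Nutov and R. Ravi: Iterative rounding approximation algorithms for degree-bounded node-connectivity network design, *SIAM Journal on Computing* **44** (2015), 1202–1229.

[16] M. Fürer and B. Raghavachari: Approximating the minimum-degree Steiner tree to within one of optimal, *Journal of Algorithms* **17** (1994), 409–423.

[17] P. E. Haxell: A condition for matchability in hypergraphs, *Graphs and Combinatorics* **11** (1995), 245–248.

[18] K. Jain: A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* **21** (2001), 39–60.

[19] L. C. Lau, J. Naor, M. R. Salavatipour and M. Singh: Survivable network design with degree or order constraints, *SIAM Journal on Computing* **39** (2009), 1062–1087.

[20] D. Marx: Parameterized graph separation problems, *Theoretical Computer Science* **351** (2006), 394–406.
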